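\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\rule{0.7em}{0.7em}}
\newcommand{\eq}{\triangleq}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\p}{{\sf p}}
\newcommand{\I}{{\rm I}}
\newcommand{\C}{{\cal C}}
\newcommand{\D}{{\cal D}}
\newcommand{\F}{{\cal F}}
\newcommand{\HH}{{\cal H}}
\newcommand{\K}{{\cal K}}
\newcommand{\E}{{\sf E}}
\newcommand{\Rl}{\underline R}
\newcommand{\Ru}{\overline R}

\begin{document}

\begin{center}
{\Large\bf The Rate of Nonadaptive Group Testing for Hereditary Classes of
Complexes with Inhibitors, up to a Logarithmic Factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider zero-error nonadaptive search of a defective complex, whose
members have size at most $\ell$, in the presence of inhibitors. The shape
of the complex is known to lie in a given class. The class has a bounded
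number of members per complex and is closed under deleting members;
otherwise it is arbitrary. For every such class we define a combinatorial
quantity $\rho$ and prove that, as the population grows, the optimal rate
lies between $c\rho$ and $C\rho\log_2(2/\rho)$. The constants depend on
$\ell$ only. The lower bound is attained by random designs, so no
construction improves on them by more than one logarithmic factor, whatever
the class. In general the logarithm is necessary. For a range of classes
with bounded degrees we show that the upper bound gives the exact order of
the rate. For superimposed codes themselves the logarithmic gap remains open.
\end{abstract}

\section{Description of the Model}

Throughout, $\eq$ means equality by definition.

D'yachkov, Macula, Torney and Vilenkin \cite{dmtv01} studied two extensions
of the disjunct model of screening experiments: the search of complexes
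\cite{t99} and the search in the presence of inhibitors \cite{fkkm97,dv98}.
We treat the two together, as was done in \cite{ccf10}.

The {\em population} is the set of {\em samples} $[t]\eq\{1,\ldots,t\}$.
A {\em complex} $\p$ is a family of nonempty sets of samples, none of which
contains another. These sets are its {\em members}. A set $\I$ of
{\em inhibitors} is disjoint from all the members. Testing a {\em pool}
$G\subseteq[t]$ gives
$$
r(G,\p,\I)\eq\begin{cases}
1,&\mbox{if $G$ contains a member of $\p$ and $G\cap\I=\emptyset$},\\
0,&\mbox{otherwise}.\end{cases}
$$

In \cite{dmtv01} all that is known of $\p$ is that it has at most $s$
members of size at most $\ell$. This leads to superimposed $(s,\ell)$-codes,
whose length is about $s^{\ell+1}\log t$, while the counting bound is only
$s\ell\log_2t$. The high cost is caused by one special shape, in which all
members share $\ell-1$ samples. An experimenter may well be able to exclude
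it. For instance, the members may be known to be disjoint, or no sample may
take part in many of them. We ask how much such knowledge is worth.

\medskip
{\bf Definition 1.} A set $\C$ of complexes on the positive integers is a
{\em hereditary $(s,\ell)$-class} if
\begin{itemize}
\item each $\p\in\C$ has at most $s$ members, each of size at most $\ell$,
and some $\p\in\C$ is nonempty;
\item $\C$ is closed under renaming samples and under deleting members.
\end{itemize}

{\bf Definition 2.} Pools $G_1,\ldots,G_N\subseteq[t]$ form a
{\em $(\C,\imath)$-design} of length $N$ and size $t$ if their results
determine $\p$ whenever $\p\in\C$ is a complex on $[t]$ and
$|\I|\le\imath$. As in \cite{dmtv01}, the set $\I$ need not be determined.
If $N(t)$ is the least length of such a design, the lower and upper
{\em rates} are
$$
\Rl(\C,\imath)\eq\liminf_{t\to\infty}\frac{\log_2t}{N(t)},\qquad
\Ru(\C,\imath)\eq\limsup_{t\to\infty}\frac{\log_2t}{N(t)}.
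$$

Let us recall what is known for fixed $\ell$. For the disjunct model
\cite{ks64} the rate lies between $c/s^2$ and $C\log s/s^2$; the upper bound
is due to D'yachkov and Rykov \cite{dr82}, see also \cite{r94,f96}. For the
class of all complexes it lies between $c/s^{\ell+1}$ and
$C\log s/s^{\ell+1}$ \cite{swz00,dvmt02,dvps14}. The model with $\ell=1$ and
inhibitors is governed by superimposed codes as well \cite{dv98,dmtv01}.
The closest work on restricted shapes is that of Alon and Asodi \cite{aa05}
for $\ell=2$. They obtained nearly matching bounds for a hidden star or
clique and some bounds for a copy of a general graph. Hidden matchings were
studied in \cite{abkrs04}. Algorithms which may err with small probability
are known for hypergraphs of low degree \cite{bhw22} and for random graphs
\cite{lfs19}.

Our main result (Theorem~1) gives the rate of {\em every} hereditary class,
with any number of inhibitors, as precisely as the rate of the disjunct
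model is known. The difficult part is the upper bound. In the classical
argument every defective sample is chosen to spoil a prescribed portion of
the tests. For a general shape this is far too weak, because a test is
spoiled only when several samples meet in it. Some of them must be left to
meet by chance and the others must be chosen to complete them. Moreover, one
division of roles has to serve pools of all sizes at once. We find such a
division in Lemma~5.

Theorem~2 shows that the logarithm in Theorem~1 cannot be dropped. For
example, for $s$ disjoint members of size $\ell\ge2$ and
$s^{1/\ell+\epsilon}\le\imath\le s^{1-\epsilon}$ the rate has the exact
order $\log s/(s\,\imath^\ell)$.

All our bounds concern $t\to\infty$, and their constants depend on $\ell$.
Classes which are not hereditary, such as the copies of one fixed graph in
\cite{aa05}, are not covered by the upper bound.

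\medskip
Section~2 defines $\rho$ and states Theorem~1. The lower bound on the rate
is proved in Section~3 and the upper bound in Section~4. In Section~5 we
compute $\rho$ for several classes and prove Theorem~2.

\section{Patterns and covers}

\subsection{Notations}

The letters $c,C,C_1,C_2,\ldots$ denote positive constants which depend
only on $\ell$, unless stated otherwise. We write $f\asymp g$ if
$cg\le f\le Cg$. An {\em $\alpha$-random} subset of a set contains each
point independently with probability $\alpha$. The {\em weight} and the
{\em support} of a finite family of sets $\K$ are
$$
w_\alpha(\K)\eq\sum_{K\in\K}\alpha^{|K|},\qquad
T(\K)\eq\bigcup_{K\in\K}K.
$$
An $\alpha$-random set contains a set of $\K$ with probability at most
$w_\alpha(\K)$. If the sets of $\K$ are nonempty, then
\begin{equation}\label{scale}
w_{\theta\alpha}(\K)\le\theta\,w_\alpha(\K),\qquad 0\le\theta\le1.
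\end{equation}

\subsection{The quantity $\rho$}

{\bf Definition 3.} A {\em pattern} is a triple $(\p,P,\I)$, where
$\p\in\C$, $P\in\p$, and $\I$ is a set of exactly $\imath$ inhibitors. Its
family of {\em obstacles} is
$$
\HH\eq\{Q\setminus P:\ Q\in\p,\ Q\ne P\}\cup\{\{v\}:\ v\in\I\}.
$$

The obstacles are nonempty, have size at most $\ell$ and are disjoint from
$P$. A pool tells $(\p,\I)$ from $(\p\setminus\{P\},\I)$ exactly when it
contains $P$ and no obstacle. Since $\C$ is hereditary, we have

\medskip
{\bf Lemma 1.} {\it For every pattern on $[t]$, a $(\C,\imath)$-design has
a pool which contains $P$ and contains no obstacle.}

\medskip
{\bf Definition 4.} A {\em cover} of a finite family $\HH$ is a family $\K$
of nonempty subsets of sets of $\HH$ such that every set of $\HH$ contains
a set of $\K$. Its {\em threshold} $q(\K)$ is the largest $\alpha\le1$ with
$w_\alpha(\K)\le1/2$.

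\medskip
These are the covers used by Kahn and Kalai \cite{kk07} to define
expectation thresholds. For us the size of the support matters as well.
A high threshold permits large pools, and a small support leaves few cases
for the design to handle. The next definition balances the two.

\medskip
{\bf Definition 5.} Put
\begin{equation}\label{rho}
\rho=\rho(\C,\imath)\eq\sup_\xi\ \min_{(\p,P,\I)}\ \max_{\K}\
\frac{\E\left[\xi^{|P|};\ \xi\le q(\K)\right]}{|P|+|T(\K)|}.
\end{equation}
Here $\xi$ runs over random variables with values in $[0,1]$, the minimum
is over patterns, and $\K$ runs over the covers of the obstacles of the
pattern. The symbol $\E[f;\,{\cal A}]$ is the expectation of $f$ times the
indicator of ${\cal A}$.

\medskip
Up to renaming there are finitely many patterns, and $\rho$ does not depend
on $t$. One point from each obstacle gives a cover by at most $s+\imath$
singletons. Taking $\xi\equiv1/(2s+2\imath)$, we get
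\begin{equation}\label{rough}
\frac1{(2s+2\imath)^\ell(s+\imath+\ell)}\le\rho\le1.
\end{equation}

\medskip
{\bf Theorem 1.} {\it For every $\ell\ge1$ there are $c,C>0$ such that for
all $s\ge1$, $\imath\ge0$ and every hereditary $(s,\ell)$-class $\C$}
$$
c\,\rho\ \le\ \Rl(\C,\imath)\ \le\ \Ru(\C,\imath)\ \le\
C\,\rho\log_2\frac2\rho .
$$

By (\ref{rough}), the ratio of the two bounds is $O(\log(s+\imath+1))$.

\section{Random construction of designs}

A design must separate any two complexes of $\C$, and not only those which
differ in one member. Their union need not belong to $\C$. Nevertheless one
pattern is enough to separate them.

\medskip
{\bf Definition 6.} A {\em check} is a pair $(L,\F)$, where $L$ is a
nonempty set and $\F$ is a family of nonempty sets disjoint from $L$. Its
{\em size} is $|L|+|T(\F)|$. A pool {\em passes} the check if it contains
$L$ and no set of $\F$.

\medskip
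{\bf Lemma 2.} {\it Let $\p\ne\p'$ belong to $\C$ and have inhibitor sets
$\I,\I'$ of size at most $\imath$. Let $P$ be a largest set which is a
member of exactly one of them, say of $\p$. Let $\K$ be a cover of the
obstacles of a pattern $(\p,P,\I^*)$, and put $q\eq q(\K)$. Then there is a
check $(L,\F)$ of size at most $2(|P|+|T(\K)|)$, with $|L|\le|P|$ and
$w_q(\F)\le2^{\ell+1}$, such that $r(G,\p,\I)\ne r(G,\p',\I')$ for every
pool $G$ passing it. The check involves only samples of $\p,\p',\I,\I'$.}

{\bf Proof.} The cover $\K$ consists of the $\imath$ singletons of $\I^*$
and a cover $\K_0$ of the sets $Q\setminus P$, $Q\in\p\setminus\{P\}$. Hence
$\imath q\le1/2$, $w_q(\K_0)\le1/2$ and $|T(\K)|=|T(\K_0)|+\imath$. Call a
nonempty set $J$ {\em heavy} if
$$
\sum_{K\in\K_0,\ K\supseteq J}q^{|K|-|J|}\ge1.
$$
Heavy sets lie in $T(\K_0)$, so they miss $P$. Every set of $\K_0$ is
heavy. Also
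$$
\sum_{J\ {\rm heavy}}q^{|J|}\le\sum_J\ \sum_{K\in\K_0,\ K\supseteq J}q^{|K|}
\le2^{\ell-1}.
$$

Suppose first that every member of $\p'$ contains a heavy set. Take $L=P$,
and let $\F$ consist of the heavy sets and the singletons of $\I$. Its
weight is at most $2^{\ell-1}+1/2$. A pool passing this check is positive
for $(\p,\I)$ and negative for $(\p',\I')$.

Now suppose that some $Q\in\p'$ contains no heavy set. Then $Q\ne P$,
because $P\notin\p'$. Every other member of $\p$ contains a set of $\K_0$,
so $Q\notin\p$. The choice of $P$ gives $|Q|\le|P|$, and therefore
$P\setminus Q\ne\emptyset$. Take $L=Q$, and let $\F$ consist of
$P\setminus Q$, the singletons of $\I'$, and the sets $K\setminus Q$ for
$K\in\K_0$. The last sets are nonempty since each $K$ is heavy. Group them
according to $J=K\cap Q$. No such $J$ is heavy, so their weight is at most
$1/2+(2^\ell-1)$. Thus $w_q(\F)\le2^\ell+1$. A pool passing this check is
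positive for $(\p',\I')$. It contains neither $P$ nor a set of $\K_0$, so
it is negative for $(\p,\I)$.

In both cases the size is at most $2|P|+|T(\K_0)|+\imath$.~\eop

\medskip
{\bf Proof of the lower bound in Theorem 1.} Fix $\xi$ for which the minimum
in (\ref{rho}) is at least $\rho/2$, and put $\theta\eq2^{-\ell-2}$.
Generate $N$ pools independently: draw $\xi$, then take a
$\theta\xi$-random subset of $[t]$.

In Lemma~2 use a cover which attains the maximum in (\ref{rho}). If
$\xi\le q$, then $w_{\theta\xi}(\F)\le1/2$ by (\ref{scale}). Let $m$ be the
size of the check. A random pool passes it with probability at least
$$
\tfrac12\,\E\left[(\theta\xi)^{|P|};\ \xi\le q\right]
\ge\tfrac14\,\theta^\ell\rho\,(|P|+|T(\K)|)\ge\tfrac18\,\theta^\ell\rho\,m .
$$
For $N=\lceil16\,\theta^{-\ell}\rho^{-1}\ln t\rceil$, the probability that
no pool passes it is at most $t^{-2m}$. Here $1\le m\le2(s\ell+\imath)$, and
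for fixed $m$ there are $O(t^m)$ checks of size $m$. So with probability
tending to 1 every check we need is passed, and the pools form a design.
Hence $\Rl\ge\theta^\ell\rho/16$.~\eop

\section{Upper bound on the rate}

Given a design which is too short, we shall place a pattern in the
population in such a way that Lemma~1 fails. In Subsections 4.1 and 4.2,
$\HH$ is a nonempty finite family of nonempty sets of size at most $\ell$,
and $V\eq T(\HH)$. For $M\ge0$ put
$$
q_M\eq\max\{q(\K):\ \K\mbox{ is a cover of }\HH,\ |T(\K)|\le M\},
$$
with $q_M\eq0$ if there is no such cover. This function is nondecreasing,
and $q_0=0$.

\subsection{Completing a random set}

We use the following consequence of the Kahn--Kalai conjecture, proved by
Park and Pham. Their constant is $O(\log(\ell+1))$, but we need only its
existence.

\medskip
{\bf Lemma 3} \cite{pp24}. {\it There is $C_0\ge1$ with the following
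property. If a finite family of sets of size at most $\ell$ has no cover
$\K$ with $w_\alpha(\K)\le1/2$, and $C_0\alpha\le1$, then a
$C_0\alpha$-random set contains a set of the family with probability at
least $1/2$.}

\medskip
If the family contains the empty set, the conclusion is trivial. Put
$\kappa\eq(\ell+1)C_0$ and $b\eq\ell(\ell+1)$. The next lemma says that
above the threshold $q_M$ a random set can be completed to an obstacle
without using any one point often.

\medskip
{\bf Lemma 4.} {\it Let $M>0$ and $q_M<\alpha\le1/\kappa$. There are a set
$U\subseteq V$ and a random pair $(W,H)$ such that
\begin{itemize}
\item[\rm(i)] $W$ is a $\kappa\alpha$-random subset of $U$, and $H$ is
either undefined or a set of $\HH$ with $H\cap U\subseteq W$;
\item[\rm(ii)] $\Pr\{v\in H\}\le b/M$ for every $v\in V\setminus U$;
\item[\rm(iii)] $H$ is defined with probability at least $1/2$.
\end{itemize}}

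{\bf Proof.} For disjoint $U,B\subseteq V$ put
$\HH(U,B)\eq\{H\cap U:\ H\in\HH,\ H\cap B=\emptyset\}$. We claim that for
some $U$ none of the families $\HH(U,B)$ with $|B|\le M/(\ell+1)$ has a cover
$\K$ with $w_{(\ell+1)\alpha}(\K)\le1/2$.

Suppose not. Start with $U_1=\emptyset$. For $j=1,\ldots,\ell+1$ take a set
$B_j\subseteq V\setminus U_j$ of size at most $M/(\ell+1)$ and such a cover
$\K_j$ of $\HH(U_j,B_j)$, and put $U_{j+1}=U_j\cup B_j$. The sets $B_j$ are
disjoint, so every $H\in\HH$ misses one of them. Hence $\bigcup_j\K_j$ is a
cover of $\HH$. Its support has at most $M$ points, and by (\ref{scale}) its
weight at $\alpha$ is at most $1/2$. This contradicts $q_M<\alpha$.

Fix $U$ as in the claim. The distributions satisfying (i) and (ii) form a
nonempty compact set. Choose one which maximizes the probability that $H$
is defined. Let $B$ be the set of points with equality in (ii). Since
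$|H|\le\ell$, we have $|B|\,b/M\le\ell$, that is, $|B|\le M/(\ell+1)$. By
Lemma~3, with probability at least $1/2$ the set $W$ contains $H'\cap U$ for
some $H'\in\HH$ missing $B$. Given any such value of $W$, the set $H$ is
defined with probability~1. Otherwise we could move a little probability
from ``undefined'' to $H'$ without violating (ii). This proves (iii).~\eop

\subsection{Dividing the roles}

The set $U$ in Lemma~4 depends on $\alpha$ and $M$. We now remove this
dependence. Consider a partition $V=A\cup Z$. The points of $A$ will be
placed in the population at random, and those of $Z$ deliberately.

\medskip
{\bf Definition 7.} A set $H\in\HH$ is {\em available} for $W\subseteq A$ if
$H\cap A\subseteq W$. A set $B\subseteq Z$ {\em blocks} $W$ if it meets every
set available for $W$.

\medskip
{\bf Lemma 5.} {\it There is $C_1$ such that every $\HH$ has a partition
$V=A\cup Z$ with the following properties. Some set of $\HH$ lies in $Z$.
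For all $B\subseteq Z$ and $0<\alpha\le1$, an $\alpha$-random subset of $A$
is blocked by $B$ with probability at most
$$
2\exp\left(-\frac{\alpha}{C_1\,q_{C_1|B|}}\right),
$$
which is understood as $0$ if $q_{C_1|B|}=0$.}

{\bf Proof.} Put $\sigma\eq2^{-\ell-3}$ and
$\varepsilon\eq\sigma^2/(2\ell(4\kappa+2b))$. For $1\le m\le|V|$ let $h(m)$
be the least integer $h$ with
\begin{equation}\label{hm}
2^h\ge\max\{1/\varepsilon,\ 2bm/\sigma\}.
\end{equation}
Call $h$ a {\em level} if it equals some $h(m)$ and $q_{2^h}<\varepsilon$.
Fix $\eta>0$ smaller than $\varepsilon$, than $\sigma/(4\kappa|V|)$, and than
every positive $q_M$. For a level $h$ let $\alpha_h$ be the least integer
power of 2 which exceeds $\max\{q_{2^h},\eta\}$. Among the levels with the
same $\alpha_h$ call the largest one {\em principal}. Put
$\varepsilon_h\eq\kappa\alpha_h+b\,2^{-h}$. Summing two geometric
progressions gives
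\begin{equation}\label{sum}
\sum_{h\ {\rm principal}}\varepsilon_h\le(4\kappa+2b)\varepsilon
=\frac{\sigma^2}{2\ell}.
\end{equation}

Put the points of one fixed $H_0\in\HH$ into $Z$. Put each other point into
$A$ or $Z$ independently with probability $1/2$. For a principal level $h$
apply Lemma~4 with $M=2^h$ and $\alpha=\alpha_h$, and let $\pi(H)$ be the
probability that it yields the set $H$. For each point $v$ we have
$\sum_{H\ni v}\pi(H)\le\varepsilon_h$. This follows from (i) if $v\in U$
and from (ii) otherwise. Say that $H$ {\em fits} if
$$
H\cap H_0=\emptyset,\qquad H\cap U\subseteq A,\qquad H\setminus U\subseteq Z,
$$
and let $\Phi_h$ be the sum of $\pi(H)$ over the sets which fit. Disjoint
sets fit independently. Hence
$$
\E\,\Phi_h\ge(1/2-\ell\varepsilon_h)\,2^{-\ell}\ge2\sigma,\qquad
{\rm Var}\,\Phi_h\le\sum_{H\cap H'\ne\emptyset}\pi(H)\pi(H')
\le\ell\varepsilon_h .
$$
By Chebyshev's inequality and (\ref{sum}), some partition has
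$\Phi_h\ge\sigma$ for all principal levels. Fix it. The set $H_0$ is always
available, so the statement holds for $B=\emptyset$.

Let $h$ be principal, $B\subseteq Z$ and $|B|\le\sigma2^h/(2b)$. A set which
fits meets $Z$ only outside $U$. So by (ii) the probability that $H$ fits and
meets $B$ is at most $\sigma/2$. Thus with probability at least $\sigma/2$
the set $H$ fits and misses $B$. In that case
$H\cap A=H\cap U\subseteq W\cap A$. It follows that
\begin{equation}\label{unbl}
\Pr\{\mbox{a $\kappa\alpha_h$-random subset of $A$ is not blocked by $B$}\}
\ge\sigma/2 .
\end{equation}
The same is true for a level which is not principal, because a larger
principal level has the same $\alpha_h$.

Now let $B\ne\emptyset$ and $h=h(|B|)$. For large $C_1$ we have
$2^h\le C_1|B|$ by (\ref{hm}). So it is enough to prove the bound with
$q\eq q_{2^h}$ in place of $q_{C_1|B|}$. If $q\ge\varepsilon$, the bound
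exceeds 1 for $C_1\ge2/\varepsilon$. Otherwise $h$ is a level and
(\ref{unbl}) applies. If $q=0$, the random set in (\ref{unbl}) is nonempty
with probability at most $2\kappa\eta|V|<\sigma/2$. Then $B$ does not block
the empty set, and so it blocks no set. If $q>0$, then $\alpha_h\le2q$. An
$\alpha$-random set can be coupled to contain
$\lfloor\alpha/(\kappa\alpha_h)\rfloor$ independent $\kappa\alpha_h$-random
sets. So it is blocked with probability at most
$$
(1-\sigma/2)^{\lfloor\alpha/(\kappa\alpha_h)\rfloor}
\le2\exp\left(-\frac{\sigma\alpha}{4\kappa q}\right).
$$
It remains to take $C_1\ge4\kappa/\sigma$.~\eop

\subsection{Placing a pattern}

For pools $G_1,\ldots,G_N$ and a sample $u$ uniform on $Y\subseteq[t]$, put
$$
\alpha_n\eq\Pr\{u\in G_n\},\qquad
c_{nm}\eq\Pr\{u\in G_n\cap G_m\}-\alpha_n\alpha_m .
$$
The following is a form of the known fact that conditioning on a few
coordinates removes most correlations, see \cite{rt12}.

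\medskip
{\bf Lemma 6.} {\it For any pools and any $0<\delta<1$ there is
$Y\subseteq[t]$ with $|Y|\ge\delta^{1/\delta}t$ and
$\sum_{n,m}c_{nm}^2\le\delta N^2$.}

{\bf Proof.} Start with $Y=[t]$. If the inequality fails, choose $n$ with
$\sum_mc_{nm}^2>\delta N$ and split $Y$ into $Y\cap G_n$ and
$Y\setminus G_n$. Since $|c_{nm}|\le\alpha_n(1-\alpha_n)$, each part has at
least $\delta|Y|$ samples. Consider the quantity $N^{-1}\sum_m\alpha_m^2$,
which lies in $[0,1]$. Its weighted mean over the two parts exceeds its value
for $Y$ by $N^{-1}\sum_mc_{nm}^2/(\alpha_n(1-\alpha_n))>\delta$. Pass to the
part with the larger value. There can be at most $1/\delta$ such steps.~\eop

\medskip
{\bf Proof of the upper bound in Theorem 1.} Put $k\eq s\ell+\imath$ and
$\delta\eq(\rho^2/(8k^2))^2$. Take a design of size $t\to\infty$. It
separates the complexes with one member, so $N\ge\log_2t$. Choose $Y$ by
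Lemma~6. Let $\xi\eq2^{-h}\alpha_n$, where $n$ is uniform on $[N]$ and,
independently, $h$ takes each value $j\ge0$ with probability $2^{-j-1}$. By
(\ref{rho}) there is a pattern $(\p,P,\I)$, with obstacles $\HH$ and
$a\eq|P|$, such that
\begin{equation}\label{pat}
\E[\xi^a;\ \xi\le q(\K)]\le\rho\,(\ell+|T(\K)|)\qquad
\mbox{for every cover $\K$ of $\HH$.}
\end{equation}

Let $\gamma\eq C_3\rho$, where $C_3\ge4\ell$ is chosen below. Let $S$ be the
number of subsets of $[N]$ of size at most $\gamma N$. We shall show that
\begin{equation}\label{goal}
|Y|\le4k\,\ell!\,S .
\end{equation}
If $\gamma\le1$, then $S\le(e/\gamma)^{\gamma N}$, so (\ref{goal}) gives
$\Ru\le\gamma\log_2(e/\gamma)$. If $\gamma>1$, then $\Ru\le1<\gamma$. In both
cases the theorem follows.

Suppose first that $\HH$ is empty. The empty cover has threshold 1, so
(\ref{pat}) gives $\sum_n\alpha_n^a\le2\ell\rho N$. Hence at least half of
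the ordered $a$-tuples from $Y$ lie in at most $\gamma N$ pools each. For
large $t$ they give at least $|Y|/(4\,\ell!)$ different sets of size $a$.
As complexes with one member, these sets must have different results. This
proves (\ref{goal}). From now on $\HH$ is nonempty, and $V=A\cup Z$ is the
partition of Lemma~5.

\medskip
{\em Step 1: the weight of blocked pools.} For $B\subseteq Z$ put
$$
\beta(B)\eq\sum_{n=1}^N\alpha_n^a\,
\Pr\{\mbox{$B$ blocks an $\alpha_n$-random subset of $A$}\}.
$$
We claim that
\begin{equation}\label{beta}
\beta(B)\le C_2\,\rho N|B| .
\end{equation}
Let $q\eq q_{C_1|B|}$. If $q=0$, and in particular if $B=\emptyset$, then
$\beta(B)=0$. Let $q>0$. For a given $n$ take the least $j\ge0$ with
$2^{-j}\alpha_n\le q$. Then $\alpha_n/q\ge(2^j-1)/2$. By Lemma~5 the $n$-th
term of $\beta(B)$ is at most
$$
2\alpha_n^a\exp\left(-\frac{2^j-1}{2C_1}\right)
\le C\,2^{-j-1}(2^{-j}\alpha_n)^a ,
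$$
because $2^{j(\ell+1)}\exp(-2^j/(2C_1))$ is bounded in $j$. Summing over $n$
gives $\beta(B)\le CN\,\E[\xi^a;\ \xi\le q]$. The value $q$ is the threshold
of a cover with at most $C_1|B|$ points, so (\ref{pat}) yields (\ref{beta}).

\medskip
{\em Step 2: spreading the load.} A {\em rule} assigns to every $n\in[N]$
and $W\subseteq A$ a probability distribution on the sets available for $W$.
The {\em load} of a point $v\in Z$ is $\sum_n\alpha_n^a\Pr\{v\in H_n\}$,
where $H_n$ is drawn by the rule for $n$ and an $\alpha_n$-random $W$.

Let $(y_v)_{v\in Z}$ be a probability vector. For each $W$ choose an
available $H$ which minimizes $\max_{v\in H\cap Z}y_v$, an empty maximum
being 0. This minimum exceeds $\tau\ge0$ exactly when
$B_\tau\eq\{v:y_v>\tau\}$ blocks $W$. So for this rule the $y$-average of
the loads is at most
$$
\ell\int_0^1\beta(B_\tau)\,d\tau\le\ell\,C_2\rho N\int_0^1|B_\tau|\,d\tau
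=\ell\,C_2\rho N .
$$
By the minimax theorem, there is one rule for which every load is at most
$\ell\,C_2\rho N$. Fix it, and put $C_3\eq\max\{\ell\,C_2+1,\ 4\ell\}$.

\medskip
{\em Step 3: placing $P$ and $A$.} Map the points of $P\cup A$ to independent
uniform samples of $Y$. For each pool $G_n$ which contains the image of $P$,
let $W_n$ be the set of points of $A$ mapped into $G_n$. Draw $H_n$ by the
rule for $(n,W_n)$, with fresh randomness for each $n$. For $v\in Z$ let
$X_v$ be the set of those $n$ for which $H_n$ is drawn and contains $v$. Then
$\E|X_v|$ is the load of $v$.

For one random sample, the joint law of its memberships in $G_n$ and $G_m$
is at variation distance $2|c_{nm}|$ from the product law. We use at most $k$
independent samples. So for $n\ne m$ the events $n\in X_v$ and $m\in X_v$
have covariance at most $2k|c_{nm}|$. Hence
${\rm Var}\,|X_v|\le N+2kN^2\sqrt\delta$. By Chebyshev's inequality,
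$$
\Pr\{|X_v|>\gamma N\mbox{ for some }v\in Z\}
\le\frac k{\rho^2N}+\frac{2k^2\sqrt\delta}{\rho^2}=\frac14+o(1).
$$
The random samples are distinct with probability $1-o(1)$.

\medskip
{\em Step 4: placing $Z$.} Here we use the classical count of own subsets
\cite{eff85,f96}. Call a sample {\em exposed} if it lies in an intersection
of at most $\gamma N$ pools which has at most $k$ samples. There are at most
$kS$ exposed samples. Suppose that (\ref{goal}) fails. Then the image $u$ of
a fixed point of $P$ is exposed with probability less than $1/4$. So there
is an outcome of Step~3 in which the samples are distinct, all
$|X_v|\le\gamma N$, and $u$ is not exposed.

For each $v\in Z$ the intersection $\bigcap_{n\in X_v}G_n$ contains $u$, so
it has more than $k$ samples. The pattern has at most $k$ points. We can
therefore map the points $v\in Z$, one after another, to unused samples of
these intersections. This places the whole pattern in $[t]$. Let $G_n$
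contain the image of $P$. It contains the image of $H_n\cap A$ because $H_n$
is available for $W_n$, and the image of $H_n\cap Z$ by construction. Thus
every pool containing $P$ contains an obstacle, contrary to Lemma~1.~\eop

\section{Examples}

{\bf 1. Bounded degrees.} Let $s=d_0\ge d_1\ge\dots\ge d_{\ell-1}\ge1$ be
integers. Let $\D$ be the class of complexes whose members have size exactly
$\ell$ and in which any $j$ samples lie together in at most $d_j$ members,
$0\le j<\ell$. Put
$$
\lambda\eq\max\left\{\imath,\ d_0^{1/\ell},\ d_1^{1/(\ell-1)},\ \ldots,\
d_{\ell-1}\right\}.
$$

\medskip
{\bf Theorem 2.} {\it We have
$\rho(\D,\imath)\asymp1/((s+\imath)\lambda^\ell)$. Suppose in addition that
$\ell\ge2$, $s\ge2$, and that for some $\epsilon>0$
$$
\imath\le s^{1-\epsilon},\qquad d_1\le s^{1-\epsilon},\qquad
\lambda^\ell\ge s^{1+\epsilon}.
$$
Then, with constants depending only on $\ell$ and $\epsilon$,}
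$$
\Rl(\D,\imath)\asymp\Ru(\D,\imath)\asymp\frac{\log s}{s\,\lambda^\ell}.
$$

{\bf Proof.} Put $\theta\eq2^{-\ell-6}$ and $\alpha\eq\theta/\lambda$. Let
$\p\in\D$, and let $P$ be any set of size $\ell$. At most $\binom\ell jd_j$
members meet $P$ in exactly $j$ samples. So the sets $Q\setminus P$,
$Q\in\p\setminus\{P\}$, together with $\imath$ singletons have weight at
$\alpha$ at most
\begin{equation}\label{wt}
\imath\alpha+\sum_{j<\ell}\binom\ell jd_j\alpha^{\ell-j}\le2^\ell\theta
=\frac1{64}.
\end{equation}
Taking $\xi\equiv\alpha$ and $\K=\HH$ gives
$\rho\ge\alpha^\ell/(s\ell+\imath)$.

Conversely, let $j$ maximize $d_j^{1/(\ell-j)}$. Take $\lceil d_j/2\rceil$
members which share $j$ samples and are otherwise disjoint, and let $P$ be
one of them. Add $\lfloor s/2\rfloor$ members disjoint from these and from
each other. The obstacles of this pattern are pairwise disjoint, so each
needs its own set in a cover $\K$. Hence $\ell+|T(\K)|\ge(s+\imath)/2$, and
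$q=q(\K)$ satisfies $\imath q\le1/2$ and
$(\lceil d_j/2\rceil-1)q^{\ell-j}\le1/2$. Since $q\le1$, this gives
$q\le3/\lambda$. So $\rho\le2\cdot3^\ell/((s+\imath)\lambda^\ell)$.

Under the additional assumptions $\log_2(2/\rho)\le C\log s$, so Theorem~1
gives the upper bound on the rate. For the lower bound take $N$ independent
$\alpha$-random pools, and put $\mu\eq N\alpha^\ell$. We require that, for
every set $P$ of size $\ell$ and every admissible $(\p,\I)$,
\begin{itemize}
\item[(a)] at least $\mu/2$ pools contain $P$;
\item[(b)] fewer than $\mu/8$ of them contain an inhibitor outside $P$ or a
member $Q\ne P$ which meets $P$;
\item[(c)] fewer than $\mu/8$ of them contain a member disjoint from $P$.
\end{itemize}
By Chernoff's bound, (a) fails with probability at most $e^{-\mu/8}$. A
binomial variable with mean at most $\nu$ is at least $x>\nu$ with
probability at most $(e\nu/x)^x$. In (b) the mean is at most $\mu/64$ by
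(\ref{wt}), so (b) fails with probability at most $e^{-\mu/8}$. In (c) the
mean is at most $s\alpha^\ell\mu\le\theta s^{-\epsilon}\mu$, so (c) fails
with probability at most $s^{-\epsilon\mu/8}$.

An event of type (a) or (b) involves at most $m_1\eq\ell+\imath+\ell^2d_1$
samples, and one of type (c) at most $m_2\eq\ell(s+1)$. So there are
$O(t^{m_1})$ and $O(t^{m_2})$ such events. All the requirements hold with
probability tending to 1 if
$$
\mu\ge8\ln t\cdot\max\left\{m_1+1,\ \frac{m_2+1}{\epsilon\ln s}\right\}.
$$
The maximum is $O(s/\ln s)$, since $s^{1-\epsilon}\le s/(\epsilon\ln s)$.

If $P\in\p$, then by (a) and (b) more than $3\mu/8$ positive pools contain
$P$. If $P\notin\p$, then by (b) and (c) fewer than $\mu/4$ do. So the pools
form a design, and $N=O(\lambda^\ell s\ln t/\ln s)$ is enough.~\eop

\medskip
This design is decoded by one count for each of the $\binom t\ell$ sets $P$,
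with no search over inhibitors. Counting rules of this kind were used in
\cite{ccf10}.

Here are some special cases. In the first three rows the rate is known up
to the factor in Theorem~1. In the last two it has the exact order
$\rho\log s$.
\begin{center}
\begin{tabular}{lll}
\hline
class & restrictions & order of $1/\rho$\\
\hline
all complexes & none & $(s+\imath)^{\ell+1}$\\
size $\ell$, any two share $\le j$ samples & $\imath=0$, \ $j<\ell$ &
$s^{1+\ell/(\ell-j)}$\\
size $\ell$, disjoint & none & $(s+\imath)(s+\imath^\ell)$\\
size $\ell\ge2$, disjoint &
$s^{1/\ell+\epsilon}\le\imath\le s^{1-\epsilon}$ & $s\,\imath^\ell$\\
graphs of degree $\le d$ &
$\imath=0$, \ $s^{1/2+\epsilon}\le d\le s^{1-\epsilon}$ & $s\,d^2$\\
\hline
\end{tabular}
\end{center}
The first row follows from (\ref{rough}) and from Theorem~2 with all
$d_j=s$. For $\imath=0$ and for $\ell=1$ it returns the known bounds for the
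two models of \cite{dmtv01}.

\medskip
{\bf 2. The most that prior knowledge can give.} Suppose that $\C$ contains
a complex with exactly $s>3\ell$ members. Then
\begin{equation}\label{best}
\rho\le2\,(3\ell/s)^{1+1/\ell}.
\end{equation}
Indeed, at least $s/\ell$ members have the same size $a$. Define $\alpha$ by
$\alpha^a=3\ell/s$. Suppose the obstacles of such a member $P$ have a cover
with threshold at least $\alpha$. Then an $\alpha$-random pool contains $P$
and no other member with probability at least $\alpha^a/2$. These events are
disjoint, so this cannot hold for all such $P$. Fix a $P$ for which every
cover $\K$ has $q(\K)<\alpha$. The singletons of $T(\K)$ also form a cover,
so $|T(\K)|>1/(2\alpha)$. Thus $\rho\le2\alpha^{a+1}$, which gives
(\ref{best}). By Theorem~1, $\Ru\le C\,s^{-1-1/\ell}\log s$. So for fixed
$\ell$ no hereditary class with $s$ members has rate of order $1/s$.

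The exponent is attained for $\imath=0$. Take the complete $m$-ary tree of
depth $\ell$, whose vertices other than the root are samples. Let the
members be the $s=m^\ell$ paths from a child of the root to a leaf, and let
$\C$ be the smallest hereditary class containing this complex. Every path
other than $P$ contains a sibling of a vertex of $P$. So fewer than $\ell m$
singletons form a cover, and $\xi\equiv1/(2\ell m)$ gives
$\rho\ge c\,m^{-\ell-1}=c\,s^{-1-1/\ell}$.

\medskip
{\bf 3. Two competing covers.} Let $\ell=2$ and $\imath=0$. Let $\C$ consist
of the subgraphs of $m\ge2$ disjoint stars with $d\le m$ edges each. Then
$$
1/\rho\asymp\min\{m^3,\ m^2d^2\}.
$$
Given an edge $P$, one cover consists of the other leaves of its star and
the centres of the other stars. It has $O(m)$ points and threshold at least
$c/m$. Another cover is $\HH$ itself, with $O(md)$ points and threshold at
least $c/\sqrt{md}$. These give the lower bound on $\rho$. For the upper bound
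take the full forest and any cover, with threshold $q$. For each star not
containing $P$, either the centre is a singleton of the cover, or the cover
has $d$ sets containing the $d$ leaves, of total weight at least $dq^2$. One
of these alternatives holds for at least $(m-1)/2$ stars. The first gives
$\rho\le C/m^3$, and the second gives $\rho\le C/(md)^2$. Thus the order of
$1/\rho$ grows with $d$ up to $d=\sqrt m$, and then stays the same up to
$d=m$.

\end{document}
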